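# Turning a Solid Simplex Inside Out With Piecewise Linear Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alltop showed that the vertices of a $d$-simplex, together with $d$ interior points, can be turned almost inside out by two hidden layers of $d$ piecewise linear neurons, but not by one. We ask how many neurons are needed when the simplex is solid, for $d\ge2$.

With one hidden layer, exactly $2d$ neurons are needed to map the boundary into the interior of the convex hull of the image. Exchanging the two sides of the boundary locally, with each facet mapped into itself, takes $\Theta(d^2)$ neurons. If every boundary point must stay fixed, the number is between $\Omega(2^d\log d)$ and $O(d\,2^d)$, while $O(d^2)$ neurons in two hidden layers suffice.

The exponential cost comes from a rigidity theorem. The smallest hidden layer producing a function that vanishes on the boundary of the simplex, but not throughout it, has exactly $2^d-1$ neurons. With arbitrary continuous transfer functions at least $2^{d-1}$ are needed. The latter bound holds on every convex polytope for smooth transfer functions, and it is attained on the cube.

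## 1. INTRODUCTION

A layered network can change which members of a point set are interior and which are extreme. Reference 1 uses this to compare depths: a certain reversal of $2d+1$ points is possible for a $(d,d,d,d)$ piecewise linear network (PLN) and impossible for a $(d,d,d)$-PLN. Nothing is required there of the other points of the simplex.

This paper asks what it costs to turn the whole simplex inside out. The answer depends on how much freedom is left to the boundary. Table 1 lists the results, and Section 2 defines the tasks. No bound on the weights is assumed. Boundary conditions are always exact, and no claim is made about approximate ones.

TABLE 1. Hidden Neurons for the Solid $d$-Simplex, $d\ge2$.

| Task | Hidden layers | Necessary | Sufficient |
|---|---|---|---|
| Bury the boundary | 1 | $2d$ | $2d$ |
| Eversion | 1 | $d(d+1)/2$ | $5d^2+3d+1$ |
| Vanish on the boundary but not throughout | 1 | $2^d-1$ | $2^d-1$ |
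| Pinned eversion | 1 | $2^{d-1}\log_2\frac{d+1}{2}$ | $d\,2^{d+1}+d^2+3d+1$ |
| Pinned eversion | 2 | | $(d+1)(d+4)$ |

References 2 and 3 treat the maximum principle for scalar networks of width at most $d$. Theorem 3 gives the sharp threshold for one hidden layer and any number of outputs.

Reference 4 shows that one hidden layer of rectifiers cannot represent finite element hat functions when $d\ge2$. Reference 5 gives an exponential depth separation for approximating a particular radial function. The closest earlier lower bounds concern the product $x_1\cdots x_d$. Approximating it arbitrarily well takes $2^d$ neurons, under hypotheses on the Taylor coefficients of the transfer function (References 6 and 7). Writing it as a combination of $d$th powers of linear forms takes $2^{d-1}$ terms (References 8 and 9). Those bounds prescribe the function on an open set. Theorems 1 and 2 prescribe only its boundary values, and on the simplex they need no differentiability.

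Several tools are borrowed. The independence of ridge functions modulo polynomials is classical (Reference 10). Following a singularity through successive reflections at the boundary is an idea from the Dirichlet problem for the wave equation (Reference 11). The polynomial case of Theorem 2 adapts the apolarity method of References 8 and 9 and a leading-monomial argument as in Reference 12. The construction in Theorem 3 uses Gale duality.

Section 2 gives definitions and examples. Section 3 proves the rigidity theorems, and Section 4 treats the inside-out mappings. Two longer proofs are placed in the appendixes.

## 2. DEFINITIONS AND NOTATION

The transfer function of a PLN is $p(s)=\max(-1,\min(s,1))$. As in Reference 1, it is not applied at the output layer. A $(d,L,m)$-PLN therefore computes

$$F(x)=b+\sum_{j=1}^L c_j\,p(w_j\cdot x+\alpha_j),\qquad w_j\in R^d,\quad b,c_j\in R^m .$$

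We write $s_+=\max(s,0)$. For an affine function $h$ and $\eta>0$, the function $\min(h_+,\eta)$ costs one neuron. On a bounded set, $h_+$ and $h$ also cost one neuron each.

Throughout, $d\ge2$ and $n=d+1$. The simplex $\Delta\subset R^d$ has vertices $v_0,\dots,v_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. Facet $i$ is the part of $\Delta$ where $\lambda_i=0$. We put

$$\lambda_S=\sum_{i\in S}\lambda_i,\qquad \mu=\min_i\lambda_i .$$

A mapping $F:R^d\to R^m$ *buries the boundary* of a convex body $B$ if $F(\partial B)$ lies in the interior, taken in $R^m$, of $\mathrm{Conv}(F(B))$. This is the solid counterpart of making extreme points interior.

A continuous mapping $F:R^d\to R^d$ is an *eversion* of $\Delta$ if it maps each facet into itself and, for some neighborhood $U$ of $\partial\Delta$,

$$F(U\cap \mathrm{Int}\,\Delta)\cap\Delta=\emptyset,\qquad F(U\setminus\Delta)\subset \mathrm{Int}\,\Delta .$$

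Injectivity is not required. The eversion is *pinned* if $F(x)=x$ on $\partial\Delta$, as inversion in a sphere fixes the sphere.

A *ridge sum with $N$ directions* is a function

$$f(x)=b+\sum_{j=1}^N g_j(w_j\cdot x),$$

where the profiles $g_j$ are continuous and the $w_j$ are nonzero and pairwise nonparallel. After parallel neurons are merged, each output of a network with one hidden layer of $L$ neurons is a ridge sum with $N\le L$. This holds for any continuous transfer functions.

A *crease* of $f$ in a polytope $P$ is a hyperplane $w_j\cdot x=t$ that meets $\mathrm{Int}\,P$, where $g_j$ is not a polynomial on any neighborhood of $t$. The creases of a mapping are those of its coordinates. A $(d,L,m)$-PLN has at most $2L$ creases, in at most $L$ directions. It is locally affine at every interior point of $P$ that lies on no crease.

A hyperplane *crosses* an edge if it strictly separates the endpoints. A hyperplane that meets $\mathrm{Int}\,P$ and crosses no edge is a *split* of $P$ (Reference 13). Splits are spanned by vertices, so there are finitely many. A simplex has none.

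### EXAMPLE 1

Let

$$\beta=\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{|S|}(\lambda_S-\lambda_0)_+ .$$

On $\Delta$ this is computed by $2^d-1$ neurons. The term for $S=\emptyset$ is zero on $\Delta$ and may be included. On facet $i\ge1$, the terms for $S$ and $S\cup\{i\}$ cancel. On facet $0$, the sum is $\sum_S(-1)^{|S|}\lambda_S$, which is zero because $d\ge2$. Thus $\beta$ vanishes on $\partial\Delta$. At the point with $\lambda_1=\dots=\lambda_d=1/(2d-1)$ exactly one term is nonzero, so $\beta$ does not vanish throughout $\Delta$.

### EXAMPLE 2

The function $\prod_i\sin(\pi x_i)$ vanishes on the boundary of $[0,1]^d$. It is a ridge sum with smooth profiles and the $2^{d-1}$ directions $(1,\pm1,\dots,\pm1)$.

### EXAMPLE 3

The function $1-\sum_i|x_i|$ vanishes on the boundary of the cross-polytope and has only $d$ directions. Its creases are splits. An exponential lower bound therefore needs some hypothesis on the polytope or on the profiles.

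## 3. BOUNDARY VALUES

A crease can be hidden on a facet only by another crease.

### LEMMA 1

Suppose a ridge sum $f$ is affine on a facet $Q$ of a convex $d$-polytope $P$, and a crease $H$ meets the relative interior of $Q$. Then there is a crease $H'\ne H$ with $H'\cap\mathrm{Aff}(Q)=H\cap\mathrm{Aff}(Q)$.

**Proof.** Choose $y\in H$ in the relative interior of $Q$. Restrict $f$ to $\mathrm{Aff}(Q)$, and group the terms whose linear forms become nonconstant and parallel. The term producing $H$ belongs to one such group, since $H\neq\mathrm{Aff}(Q)$.

For each other group, differentiate in a direction that annihilates its linear form but not that of the chosen group. Then differentiate twice more in a direction that does not annihilate the chosen form. All derivatives are taken in the sense of distributions. Since $f$ is affine on $Q$, some derivative of the summed profile of the chosen group vanishes near $y$. That profile is therefore locally a polynomial.

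The term producing $H$ is not a polynomial near $y$, so neither is some second term of the group. Its level hyperplane $H'$ through $y$ has the same trace on $\mathrm{Aff}(Q)$ as $H$. It passes transversally through the relative interior of $Q$, so it meets $\mathrm{Int}\,P$. ∎

### LEMMA 2

Let $T\subset R^k$ be nonempty. Suppose that for each point of $T$ and each $i$, another point of $T$ differs from it only in coordinate $i$. Then $|T|\ge2^k$.

**Proof.** The last coordinate takes at least two values. The points having any one of these values satisfy the hypothesis in $R^{k-1}$. The result follows by induction. ∎

Identify an affine function with the vector $a\in R^n$ of its values at the vertices of $\Delta$. Call $a$ *mixed* if it has both a positive and a negative entry, and let $a^{(i)}$ denote $a$ with entry $i$ deleted. The hyperplane of $a$ meets $\mathrm{Int}\,\Delta$ exactly when $a$ is mixed. In that case it meets the relative interior of facet $i$ exactly when $a^{(i)}$ is mixed. The *direction* of $a$ is its class under $a\mapsto sa+t\mathbf 1$, where $s\ne0$.

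A *closed family* is a nonempty set $\mathcal A$ of mixed vectors, invariant under nonzero scalar multiplication, with the following property. Whenever $a\in\mathcal A$ and $a^{(i)}$ is mixed, some other member of $\mathcal A$ differs from $a$ only in entry $i$. That member is an *$i$-partner* of $a$.

By Lemma 1, if a ridge sum is affine on each facet of $\Delta$ and has a crease, then its creases form a closed family.

### LEMMA 3

A closed family in $R^n$, $n\ge2$, that represents finitely many hyperplanes has at least $2^{n-1}-1$ directions.

**Outline of Proof.** Restriction to a facet identifies directions at least in pairs, so induction gives $2^{n-1}-2$. In the case of equality, each crossing point on an edge lies on a member of every direction that is nonconstant on that edge. The crossing points nearest the vertices then determine each direction from the set of vertices where it is smallest, and too few such sets are available. The complete proof is in Appendix A.

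### THEOREM 1

Suppose a $(d,L,1)$-PLN agrees with an affine function on $\partial\Delta$. If $L\le2^d-2$, it agrees with that function on all of $\Delta$. This is false for $L=2^d-1$.

**Proof.** If the network has a crease in $\Delta$, Lemmas 1 and 3 give $L\ge2^d-1$. Otherwise it is affine on $\Delta$ and is determined by its values at the vertices. Example 1 gives the last assertion. ∎

The same proof gives the threshold $2^d-1$ for the rectifier $s_+$. For general transfer functions we lose less than a factor of two.

### THEOREM 2

Let $f$ be a ridge sum with fewer than $2^{d-1}$ directions that vanishes on the boundary of a convex $d$-polytope $P$. Suppose that either

(a) $P$ has no split, as when $P$ is a simplex, or

(b) the profiles of $f$ are infinitely differentiable.

Then $f$ vanishes on $P$. By Example 2, the number $2^{d-1}$ cannot be increased in case (b).

**Proof.** Suppose a crease crosses an edge $e$ at a point $y$. Choose affine coordinates with origin $y$ so that $x_1=0,\dots,x_{d-1}=0$ are hyperplanes of facets containing $e$. The creases crossing $e$ at $y$ have equations

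$$x_d=b_1x_1+\dots+b_{d-1}x_{d-1}.$$

Near $y$, each facet containing $e$ is invariant under small translations along $e$. Each of these creases therefore meets the relative interior of each such facet. By Lemma 1, the vectors $b$ satisfy the hypothesis of Lemma 2. This gives $2^{d-1}$ nonparallel creases, a contradiction.

Every crease is thus a split. In case (a) there are no creases. In case (b) there are finitely many. A smooth function that is polynomial on each side of a point is one polynomial near that point, so again there are none. Hence $f$ agrees on $P$ with a ridge sum having polynomial profiles, and we replace $f$ by that sum.

Suppose $f\ne0$. Choose new affine coordinates in which $x_1=0,\dots,x_d=0$ are facet hyperplanes. Then $x_1\cdots x_d$ divides $f$. Let $k\ge1$ be the degree of $f$ in $x_1$, and write $x'=(x_2,\dots,x_d)$. The polynomial $G=\partial_1^kf$ is nonzero, independent of $x_1$, and divisible by $x_2\cdots x_d$. It also has the form

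$$G=\sum_j h_j(x_1+b_j\cdot x')$$

with fewer than $2^{d-1}$ terms.

There are $2^{d-1}$ squarefree monomials in $d-1$ variables, so some nonzero combination $q$ of them vanishes at every $b_j$. Let $\tilde q$ be its homogenization using the first variable, and let $q^*$ be its part of highest degree. The operator $\tilde q(\partial)$ annihilates every term of $G$. Since $\partial_1G=0$, we obtain

$$q^*(\partial_2,\dots,\partial_d)\,G=0 .$$

Let $x^\alpha$ be the lexicographically leading monomial of $G$. It involves every variable in $x'$. For $S\subseteq\{2,\dots,d\}$, the derivative $(\prod_{i\in S}\partial_i)G$ has leading monomial $x^\alpha/\prod_{i\in S}x_i$. These monomials are distinct, so the derivatives are linearly independent. This contradicts $q^*\ne0$. ∎

### COROLLARY

Let $1\le k<d$. Suppose a network with one hidden layer of $L$ neurons vanishes on every $k$-dimensional face of $\Delta$. It then vanishes on $\Delta$ if its transfer functions are continuous and $L<2^k$. For a PLN it suffices that $L\le2^{k+1}-2$, and this bound is exact.

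**Proof.** Otherwise, take a smallest face on which the network is not identically zero. Its dimension is at least $k+1$, and the network vanishes on its relative boundary. Theorem 2 or Theorem 1 gives a contradiction.

For exactness, use Example 1 with $S\subseteq\{1,\dots,k+1\}$. That function vanishes whenever one of $\lambda_0,\dots,\lambda_{k+1}$ does, and hence on every $k$-face. ∎

**Remark.** Two such networks with $L$ neurons each agree on $\Delta$ once they agree on all faces of dimension at most $\lfloor\log_2L\rfloor+2$, however large $d$ is. A similar logarithmic bound is known for sums of powers of affine functions (Reference 12).

## 4. INSIDE-OUT MAPPINGS

We begin with the task that leaves the boundary free to move.

### THEOREM 3

Let $B\subset R^d$ be a convex body and let $m\ge1$. Some $(d,L,m)$-PLN buries the boundary of $B$ if, and only if, $L\ge d+m$.

**Proof.** By the supporting hyperplane theorem, $F$ buries the boundary exactly when no function $u\cdot F$ with $u\ne0$ attains its maximum over $B$ on $\partial B$.

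Suppose $L\le d+m-1$. Choose $u\ne0$ orthogonal to all $c_j$ with $j>d$, and $v\ne0$ orthogonal to all $w_j$ with $j<d$. Along a line parallel to $v$, at most one term of $u\cdot F$ varies. Thus $u\cdot F$ is monotone on each such line, and it attains its maximum on $\partial B$.

Now let $L=d+m$, and assume $0\in\mathrm{Int}\,B$. Choose $w_1,\dots,w_L$ so that any $d$ of them are linearly independent. The space

$$E=\Big\{\xi\in R^L:\ \sum_j\xi_jw_j=0\Big\}$$

has dimension $m$. Choose the $c_j$ so that $u\mapsto(u\cdot c_j)_j$ is an isometry of $R^m$ onto $E$. We claim that

$$F_\varepsilon(x)=\sum_{j=1}^L\varepsilon^jc_j\,p(\varepsilon^{2j-2L-1}w_j\cdot x)$$

buries the boundary for all small $\varepsilon>0$.

If not, there is a sequence $\varepsilon\to0$ with unit vectors $\xi^\varepsilon\in E$ and points $x^\varepsilon\in\partial B$ such that $x^\varepsilon$ maximizes

$$f_\varepsilon(z)=\sum_j\varepsilon^j\xi_j^\varepsilon\,p(\varepsilon^{2j-2L-1}w_j\cdot z)$$

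over $B$. Pass to a subsequence on which $\xi^\varepsilon\to\xi$, $x^\varepsilon\to x\ne0$, and $\sigma_j\xi_j^\varepsilon\ge0$ for fixed signs $\sigma_j=\pm1$.

At least $d+1$ entries of $\xi$ are nonzero, and at most $d-1$ of the numbers $w_j\cdot x$ are zero. The products $\xi_j(w_j\cdot x)$ are therefore not all zero. Their sum is zero, so $\xi_k(w_k\cdot x)<0$ for some $k$.

The $w_j$ orthogonal to $x$ are independent. Hence there is a $y$ near $x$ such that $w_j\cdot y$ has the sign of $w_j\cdot x$ when the latter is nonzero, and has sign $\sigma_j$ otherwise. For small $\varepsilon$, the point $z=\varepsilon^{2L+2-2k}y$ lies in $B$. Neuron $j$ has argument $\varepsilon^{2(j-k)+1}w_j\cdot y$ there. Compare the terms of $f_\varepsilon(z)$ with those of $f_\varepsilon(x^\varepsilon)$.

- For $j<k$, the neuron is saturated at $z$. Its term is unchanged if $w_j\cdot x\ne0$, and is as large as possible otherwise.
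- Term $k$ increases by $\varepsilon^k(|\xi_k|+o(1))$.
- The terms with $j>k$ change by $O(\varepsilon^{k+1})$.

Thus $f_\varepsilon(z)>f_\varepsilon(x^\varepsilon)$ for small $\varepsilon$, a contradiction. ∎

### THEOREM 4

(a) The least $L$ for which a $(d,L,d)$-PLN is an eversion of $\Delta$ satisfies

$$\frac{d(d+1)}2\le L\le5d^2+3d+1 .$$

(b) The least $L$ for a pinned eversion satisfies

$$\max\Big(2^d-1,\ 2^{d-1}\log_2\frac{d+1}2\Big)\le L\le d\,2^{d+1}+d^2+3d+1 .$$

**Proof.** The constructions are in Appendix B. We prove the lower bounds here.

Let $F$ be an eversion and fix $k\ne l$. We claim that some crease contains the face $\lambda_k=\lambda_l=0$. Otherwise, some point $y$ in the relative interior of that face lies on no crease. Then $F$ is affine on the intersection of $\Delta$ with a small ball about $y$. Choose points near $y$ in the relative interiors of facets $k$ and $l$. Their midpoint lies in $U\cap\mathrm{Int}\,\Delta$, but its image lies in $\Delta$ by convexity. This contradiction proves the claim.

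The vector $a$ of this crease has $a_ka_l<0$ and all other entries zero. Its maximum and minimum occur only at $k$ and $l$, so different pairs give different directions. This proves the lower bound in (a).

Suppose now that $F$ is pinned. Theorem 1, applied to each coordinate, gives $L\ge2^d-1$. The creases of $F$ also form a closed family. If a member has $a_i=0$, then $a^{(i)}$ is mixed, and an $i$-partner has a nonzero entry $i$. Starting from the creases just found, we obtain, for each index set $J$ and each pair $k\neq l$ in $J$, a crease with support exactly $J$ and $a_ka_l<0$.

The sign patterns of the creases with support $J$ thus distinguish all members of $J$. There are at least $\log_2|J|$ such creases. At least $2^d$ index sets have $|J|\ge n/2$, so $2L\ge2^d\log_2(n/2)$. ∎

A second hidden layer removes the exponential cost.

### THEOREM 5

There is a $(d,\ (d+1)(d+2),\ 2d+2,\ d)$-PLN that is a pinned eversion of $\Delta$ and maps all of $R^d\setminus\Delta$ into $\mathrm{Int}\,\Delta$.

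**Proof.** Let $c(s)=\min(s_+,1)$. The first layer computes $c(\lambda_k)$, $c(-\lambda_k)$, and $c(\lambda_k-\lambda_l)$ for $k\ne l$. Put $W=\sum_ic(-\lambda_i)$. The second layer computes

$$u_k=c\big(c(\lambda_k)-2W\big),\qquad b_k=c\Big(c(\lambda_k)-2\sum_{l\ne k}c(\lambda_k-\lambda_l)\Big).$$

The output is the point with barycentric coordinates

$$\phi_k=u_k+\frac1n\Big(1-\sum_iu_i\Big)-2nb_k+2\sum_ib_i .$$

On $\Delta$ we have $u_k=\lambda_k$ and $b_k\le(2\mu-\lambda_k)_+\le\mu$, with $b_k=\mu$ when $\lambda_k=\mu$. Hence the boundary is fixed. If $0<\mu<1/(2n)$, the index of the largest coordinate has $b_i=0$. An index with $\lambda_k=\mu$ then has

$$\phi_k\le\mu-2n\mu+2d\mu=-\mu<0 .$$

Outside $\Delta$, some $\lambda_l$ is negative. This forces every $b_k$ to be zero, and $W>0$. If all $u_k$ vanish, then $\phi_k=1/n$. Otherwise $W<1/2$, so $\sum_kc(\lambda_k)\le1+W$ and $\sum_ku_k\le1-W$. In both cases every $\phi_k$ is positive. ∎

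## 5. SUMMARY

With one hidden layer, the cost of turning a solid simplex inside out is linear when the boundary need only be buried, quadratic for an eversion whose facets may slide, and exponential when the boundary is pinned. Two hidden layers perform the pinned task with quadratically many neurons.

The exponential cost arises because a crease that reaches a facet must be cancelled there by another. For PLNs on the simplex this gives the exact threshold $2^d-1$. The bounds for pinned eversion have the same exponential rate but differ by a factor of order $d/\log d$, which we have not removed.

## Appendix A

## PROOF OF LEMMA 3

The case $n=2$ is immediate. Let $n\ge3$, assume the lemma for $n-1$, and suppose that $\mathcal A$ has $D\le2^{n-1}-2$ directions.

Call facet $i$ *crossed* if $a^{(i)}$ is mixed for some $a\in\mathcal A$. Call edge $jk$ *crossed* if $a_ja_k<0$ for some $a\in\mathcal A$. The zero of such an $a$ on the edge is a *crossing point*. At least one edge is crossed. If edge $jk$ is crossed, so is every facet $i\notin\{j,k\}$.

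**Step 1. Each crossed facet pairs the directions.**

Let facet $i$ be crossed. The mixed restrictions $a^{(i)}$ form a closed family in $R^{n-1}$ that represents finitely many hyperplanes. By induction, it has at least $2^{n-2}-1$ directions.

A vector $a$ and an $i$-partner $a'$ have different directions. Indeed, they agree on a nonconstant restriction, so $a'=sa+t\mathbf 1$ would force $s=1$ and $t=0$. Each restricted direction therefore comes from at least two directions of $\mathcal A$.

The assumed bound on $D$ now forces

$$D=2^{n-1}-2 .$$

It also forces each restricted direction to come from exactly two directions, and these pairs to exhaust the directions of $\mathcal A$. In particular, no member of $\mathcal A$ is constant on facet $i$.

Let $\tau_i$ exchange the two directions in each pair. If $a^{(i)}$ is mixed and $a$ has direction $\delta$, then its $i$-partner has direction $\tau_i\delta$.

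**Step 2. A crossing point carries every direction that is nonconstant on its edge.**

Let edge $jk$ be crossed, and let $\mathcal E$ be the set of directions with $a_j\ne a_k$. Represent each by its unique vector with entries $0$ and $1$ in positions $j$ and $k$.

For $i\notin\{j,k\}$, the map $\tau_i$ preserves $\mathcal E$ and changes exactly entry $i$ of the representative. By Lemma 2, each orbit under these maps has at least $2^{n-2}$ elements. Since $D<2^{n-1}$, the set $\mathcal E$ is a single orbit.

Start with a member of $\mathcal A$ that crosses the edge at $y$. Taking $i$-partners for $i\notin\{j,k\}$ is always possible and leaves entries $j$ and $k$ unchanged. Hence every direction in $\mathcal E$ has a member of $\mathcal A$ that vanishes at $y$.

**Step 3. The nearest crossing points fix the slopes.**

For a crossed edge $zj$, let $s_{zj}\in(0,1)$ be the least $s$ for which $(1-s)v_z+sv_j$ is a crossing point. It exists because there are finitely many hyperplanes.

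Suppose edges $zj$ and $zl$ are crossed, and $a\in\mathcal A$ has $a_j>a_z$ and $a_l>a_z$. We claim that

$$(a_j-a_z)\,s_{zj}=(a_l-a_z)\,s_{zl}.\tag{A1}$$

If not, we may assume that the left side is smaller. Put $t=a_z+(a_j-a_z)s_{zj}$. By Step 2, $a-t\mathbf 1\in\mathcal A$. This member crosses edge $zl$ at a parameter strictly between $0$ and $s_{zl}$, a contradiction.

**Step 4. Every edge is crossed.**

Take $a\in\mathcal A$ with $a_z<0<a_j$. Let $l$ be a third index, and let $a'$ be an $l$-partner of $a$.

If edge $jl$ were not crossed, $a_l$ and $a'_l$ would be distinct nonnegative numbers. One would be positive, so edge $zl$ would be crossed. Applying (A1) to both $a$ and $a'$ would then give $a_l=a'_l$.

Thus edge $jl$ is crossed. Replacing $a$ by $-a$ shows that edge $zl$ is crossed as well. Every edge adjacent to a crossed edge is therefore crossed. It follows that all edges and all facets are crossed.

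**Step 5. Counting.**

There are $2D$ oriented directions, meaning classes under $a\mapsto sa+t\mathbf 1$ with $s>0$. Assign to each the set $Z$ of indices at which $a$ is smallest.

Fix $z\in Z$. The vector $a-a_z\mathbf 1$ is zero on $Z$. By (A1), its remaining entries are a common positive multiple of the numbers $1/s_{zj}$. Thus $Z$ determines the oriented direction.

The set $Z$ is nonempty and proper. By Steps 1 and 4, it cannot have $n-1$ elements. Hence

$$2D\le2^n-2-n\le2^n-5 .$$

Step 1 gave $2D=2^n-4$. This contradiction proves the lemma. ∎

## Appendix B

## CONSTRUCTIONS FOR THEOREM 4

We first obtain the required behavior on $\Delta$, and then add a correction that vanishes there. Put

$$C=2^d,\qquad M=2dC+2,\qquad t=\frac1{2MC},\qquad \eta=\frac{t}{4dCn},\qquad r(s)=\min(s_+,\eta).$$

For $1\le k\le d$, let $I_k=\{1,\dots,d\}\setminus\{k\}$, and define

$$\Psi_k(s)=r(s)-2\sum_{l\in I_k}r(s-\lambda_l)\qquad\text{for part (a)},$$

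$$\Psi_k(s)=\sum_{S\subseteq I_k}(-1)^{|S|}\,r(s-\lambda_S)\qquad\text{for part (b)}.$$

At any point of $\Delta$, both versions have the following properties:

- $\Psi_k(s)=r(s)$ whenever $s\le\min_{l\in I_k}\lambda_l$. In particular, $\Psi_k(s)=0$ for $s\le0$.
- $|\Psi_k(s)-\Psi_k(s')|\le C\min(|s-s'|,\eta)$ for all $s$ and $s'$.

Set

$$\beta_k=\Psi_k(\lambda_k)-\Psi_k(\lambda_k-\lambda_0),\qquad \gamma_k=\Psi_k(\lambda_0)-\Psi_k(\lambda_0-t\lambda_k).$$

The two properties give, on $\Delta$,

$$|\beta_k|\le C\min(\lambda_0,\lambda_k,\eta),\qquad|\gamma_k|\le C\min(\lambda_0,t\lambda_k).\tag{B1}$$

Define output coordinates, whose sum is $1$, by

$$\phi_k=\lambda_k-2\beta_k+M\gamma_k\quad(k\ge1),\qquad \phi_0=\lambda_0+\sum_{k=1}^d(2\beta_k-M\gamma_k).$$

**The boundary.** By (B1), $\phi_i=0$ on facet $i$. We show that

$$\phi_i\ge\lambda_i/2\quad\text{on }\partial\Delta,\qquad 0\le i\le d.\tag{B2}$$

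Together these facts imply that each facet maps into itself.

In part (b), $\Psi_k$ vanishes identically when $\lambda_l=0$ for some $l\in I_k$. With (B1), this gives $\phi=\lambda$ on $\partial\Delta$. The mapping is pinned, and (B2) holds.

In part (a), (B1) gives $\phi=\lambda$ on facet $0$. Suppose instead that $\lambda_l=0$ with $l\ge1$. For $k\ne l$, the function $\Psi_k+r$ is nonincreasing, so

$$\beta_k\le0,\qquad\gamma_k\le-\big(r(\lambda_0)-r(\lambda_0-t\lambda_k)\big)\le0 .$$

These inequalities also hold for $k=l$, by (B1). Hence $\phi_k\ge\lambda_k-MCt\lambda_k=\lambda_k/2$ for $k\ge1$, and

$$\phi_0\ge\lambda_0-2dC\,r(\lambda_0)-M\sum_k\gamma_k .$$

If $\lambda_0\ge t/n$, then $2dC\,r(\lambda_0)\le2dC\eta\le\lambda_0/2$. If $\lambda_0<t/n$, some $k\ge1$ has $\lambda_k\ge1/n$, and for this index $\gamma_k\le-r(\lambda_0)$. Since $M>2dC$, (B2) follows in both cases.

**The inner side.** Suppose $0<\mu<\eta$. If $\lambda_k=\mu$ for some $k\ge1$, then $\beta_k=\mu$, and

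$$\phi_k\le\mu-2\mu+MCt\mu=-\mu/2 .$$

If $\lambda_0=\mu$, then $\gamma_k=r(\mu)-r(\mu-t\lambda_k)\ge0$ for every $k$. For the largest $\lambda_k$ we have $t\lambda_k\ge t/n>\mu$, so $\gamma_k=\mu$. Therefore

$$\phi_0\le\mu+2dC\mu-M\mu=-\mu .$$

In either case the image lies outside $\Delta$.

**The outer side.** At a point outside $\Delta$, put $\nu=-\mu>0$. Replacing the negative coordinates by zero and normalizing gives a boundary point at distance $O(\nu)$. Each function $\phi_k-(\lambda_k)_+/2$ is Lipschitz. By (B2), there is thus a constant $C'>0$ such that

$$\phi_k\ge(\lambda_k)_+/2-C'\nu\quad\text{outside }\Delta,\qquad0\le k\le d.\tag{B3}$$

Put $A=n(C'+1)$ and $\varepsilon=1/(2nA)$, and define

$$T_k=\sum_{i=0}^d\big[(-\lambda_i)_+-(-\lambda_i-\varepsilon\lambda_k)_+\big],\qquad\bar T=\frac1n\sum_{k=0}^dT_k .$$

The final output coordinates are

$$\phi_k^*=\phi_k+A(\bar T-T_k).$$

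They sum to $1$, and they agree with the $\phi_k$ on $\Delta$.

If $\lambda_k\ge0$, each bracket in $T_k$ equals $\min((-\lambda_i)_+,\varepsilon\lambda_k)$. If $\lambda_k<0$, each lies in $[\varepsilon\lambda_k,0]$. Consequently

$$AT_k\le(\lambda_k)_+/2,\qquad AT_k\ge-\nu/2 .$$

When $0<\nu<\varepsilon/n$, the index of the largest coordinate has $\lambda_k\ge1/n$ and hence $T_k\ge\nu$. So $A\bar T\ge(A/n-1/2)\nu$. With (B3), this gives

$$\phi_k^*\ge(A/n-1/2-C')\nu=\nu/2>0\qquad\text{for every }k .$$

The image therefore lies in $\mathrm{Int}\,\Delta$. The mapping is an eversion on the bounded neighborhood $U=\{-\varepsilon/n<\mu<\eta\}$.

**The number of neurons.** On the bounded set $\Delta\cup U$, the affine terms use $d$ neurons. The correction uses $n^2$ neurons, one for each $(-\lambda_i)_+$ and one for each $(-\lambda_i-\varepsilon\lambda_k)_+$ with $i\ne k$. Each $\Psi_k$ is evaluated four times, and it has $d$ terms in part (a) and $2^{d-1}$ terms in part (b). The totals are

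$$4d^2+n^2+d=5d^2+3d+1\qquad\text{and}\qquad d\,2^{d+1}+d^2+3d+1 .$$

This completes the proof of Theorem 4. ∎
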